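# STRICT MONOTONICITY AND ASSOCIATIVITY CHARACTERIZE THE EXPECTATION OF RANDOM COMPACT CONVEX SETS IN DIMENSION AT LEAST TWO

Claude

*Autonomous unpublished manuscript*

**Abstract :** Stochastic convex analysis uses three averaging operations: the Aumann expectation of a random convex set, the mean value functional and the continuous infimal convolution. Each of them respects the order and can be computed by stages. We ask which other operations have these properties. For real numbers there are infinitely many, by the theorem of Kolmogorov, Nagumo and de Finetti. We prove that for nonempty compact convex subsets of $\mathbb R^n$, $n\ge2$, the same axioms leave only one: an operation on finitely supported laws which fixes deterministic sets, can be computed by stages and is strictly increasing is the Aumann expectation. No linearity, invariance or continuity is assumed. Inside an open convex set, the solutions are the projective images of this expectation. We then treat, for $n\ge 2$, maxima of compact families of affine functions. Here strictness is replaced by the requirement that a rare scenario have a small effect in the norm $\sup_x |f(x)|/\sqrt{1+|x|^2}$. The solutions are the mean value functional, proximal averages, and one further family involving an entropy. Applications are given to Minkowski addition and to piecewise affine costs.

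## I - Notations and terminology

We follow [13] for convex analysis, except that $\chi_C$ denotes the indicator function of $C$. **Throughout, $n\ge 2$**, and $U$ is a nonempty open convex subset of $\mathbb R^n$.

**I.1. The classes considered.** We denote by $\mathcal K(U)$ the class of nonempty compact convex subsets of $U$.

We denote by $\mathcal G$ the class of proper l.s.c. convex functions on $\mathbb R^n$ which have a compact domain and are bounded on it. Such a function is identified with its epigraph, so that $g\subset g'$ means $g\ge g'$. These epigraphs are the sets $K+\mathbb R_+e$, where $K\in\mathcal K(\mathbb R^{n+1})$ and $e=(0,\dots,0,1)$. When dealing with $\mathcal G$ we take $U=\mathbb R^n$.

The following terms apply to both classes.

- $A\vee B$ is the convex hull of $A\cup B$.
- The *base* $\pi(A)$ is $A$ itself in $\mathcal K(U)$, and the domain of $A$ in $\mathcal G$.
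- A *point* is a singleton in $\mathcal K(U)$. In $\mathcal G$ it is a function $\chi_{\{x\}}+z$, identified with $(x,z)$, and $z$ is its *height*. The letters $P,P',Q,Q'$ denote points, with respective bases $x,x',y,y'$.
- A subclass $\mathcal X$ is *admissible* if it contains all the points and is stable under $\vee$. Examples are the whole class and the class of its polyhedral members.

If $x\in\pi(A)\cap\pi(A')$, some point with base $x$ is contained in both $A$ and $A'$.

**I.2. Definitions.** Let $[A]$ be the Dirac mass at $A$. A *law* is a finitely supported probability measure $\mu=\sum t_i[A_i]$ on $\mathcal X$. An *expectation* on $\mathcal X$ is a mapping $M$ from laws to $\mathcal X$ such that:

**(A)** $M[A]=A$, and $M(\sum t_i\mu_i)=M(\sum t_i[M\mu_i])$ for every finite mixture of laws;

**(B)** if $A_i\subset A_i'$ for all $i$, then $M(\sum t_i[A_i])\subset M(\sum t_i[A_i'])$.

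Condition (A), associativity, says that one may first average within groups of scenarios and then average the results. We write $M_t(A,B)=M((1-t)[A]+t[B])$. The expectation is called:

- *strict* if $M_t(A,B)\ne M_t(A',B)$ whenever $A\subsetneq A'$ and $0<t<1$;
- *regular* if $M_t(A,B)\to A$ in the Hausdorff distance as $t\to0$, for all $A,B$.

**I.3. Fundamental properties.** All measures on $\mathcal X$ are finitely supported. We extend $M$ to nonzero positive measures by normalizing them. If $\mu,\nu$ have the same mass and $\sigma\ge0$, then (A) and (B) give

$$M\mu\subset M\nu\ \Longrightarrow\ M(\mu+\sigma)\subset M(\nu+\sigma).\tag{1}$$

They also give

$$M_t(A,B)\subset A\vee B.\tag{2}$$

**I.4. The three usual operations.** For a finite law, the Aumann expectation ([1]) is the Minkowski combination $\sum t_iK_i$. The mean value functional is $\sum t_if_i$. The continuous infimal convolution is
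$$x\mapsto\inf\Big\{\sum t_ig_i(x_i)\ :\ \sum t_ix_i=x\Big\}.$$
Hiriart-Urruty ([10]) studied the properties which pass from the scenarios to these averages. We consider the converse question: to what extent do (A) and (B) determine the average?

**Remarks.**

I.4.1. For real numbers in a compact interval, associativity and strict monotonicity characterize the means $\varphi^{-1}(\sum t_i\varphi(x_i))$, with $\varphi$ an arbitrary continuous strictly increasing function. This is the theorem of Kolmogorov, Nagumo and de Finetti ([9], Theorem 215).

I.4.2. Gardner, Hug and Weil ([7], Theorem B) characterized Minkowski addition by continuity, $GL(n)$-covariance and the fact that $\{0\}$ is neutral. Milman and Rotem ([11]) characterized the $L_p$ additions of closed convex sets containing the origin by order and algebraic conditions. Operations between functions are studied in [8]. The axioms I.2 involve neither a group nor a distinguished origin.

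## II - Expectations of compact convex sets

**II.1. Theorem :** *Let $M$ be an expectation on an admissible class $\mathcal X\subset\mathcal K(U)$, $n\ge2$. Suppose that $M$ is strict, or that it is regular. Then there is an affine function $a$, positive on $U$ and unique up to a positive factor, such that*

$$M\Big(\sum t_i[K_i]\Big)=\left\{\frac{\sum t_i\,x_i/a(x_i)}{\sum t_i/a(x_i)}\ :\ x_i\in K_i\right\}.\tag{3}$$

*Conversely, (3) defines a strict and regular expectation on $\mathcal K(U)$.*

*In particular, for $U=\mathbb R^n$ the function $a$ is constant, and $M$ is the Aumann expectation.*

The proof occupies II.2 to II.6. With each half-space we associate a linear functional of the law, which tells whether the average meets that half-space. Rotating the boundary, which is possible when $n\ge2$, then determines these functionals.

### II.2. Regularity of a strict expectation

**Lemma :** *A strict expectation on an admissible class $\mathcal X\subset \mathcal K(U)$ is regular.*

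**Proof :** Suppose first that $K\subset L$. The sets $K_t=M_t(K,L)$ contain $K$ and increase with $t$. Assume that some $x\notin K$ belongs to all the $K_t$, $t>0$, and put $N=K\vee\{x\}$. For $s,t\in(0,1)$,
$$K_s\subsetneq M_s(N,L)\subset M_s(K_t,L)=K_{s+t(1-s)}.$$
The mean width increases strictly under strict inclusion. The mean width of $K_s$ is therefore a monotone function of $s$ with a jump at every $s\in(0,1)$, which is impossible. Thus $K_t$ decreases to $K$ as $t\to0$.

For arbitrary $L$, we have $M_t(K,L)\subset M_t(K,K\vee L)$, and the latter set tends to $K$. In particular, for $x\in K$ and $y\in L$, the nonempty set $M_t(\{x\},\{y\})$ tends to $\{x\}$. This set is contained in $M_t(K,L)$. Hence $M_t(K,L)\to K$. ∎

*From II.3 to Proposition II.6.1, $M$ is a regular expectation on an admissible subclass of either $\mathcal K(U)$ or $\mathcal G$.*

### II.3. The linear functional associated with a half-space

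Let $\mathcal L$ be the set of affine functions taking both signs on $U$. For $\ell\in\mathcal L$, put
$$m_\ell(\mu)=\max\{\ell(x):x\in\pi(M\mu)\}.$$

**II.3.1. Lemma :** *The number $m_\ell(\mu+\nu)$ lies between $m_\ell(\mu)$ and $m_\ell(\nu)$. The function $t\mapsto m_\ell((1-t)\mu+t\nu)$ is continuous on $[0,1]$.*

**Proof :** By (A), $M(\mu+\nu)=M_s(A,B)$ for some $s$, where $A=M\mu$ and $B=M\nu$. The upper bound follows from (2).

Choose points $P\subset A$ and $Q\subset B$ with $\ell(x)=m_\ell(\mu)$ and $\ell(y)=m_\ell(\nu)$. Then $M_s(P,Q)\subset M_s(A,B)$. By (2), the base of $M_s(P,Q)$ is a nonempty subset of $[x,y]$. This gives the lower bound.

For $t$ close to $t_0$, the mixture of parameter $t$ is obtained from that of parameter $t_0$ by mixing in a small proportion of $\mu$ or of $\nu$. Continuity follows from (A) and regularity. ∎

**II.3.2. Proposition :** *For each $\ell\in\mathcal L$ there is a linear functional $\psi_\ell$ on the signed measures such that, for nonzero $\mu\ge0$,*
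$$m_\ell(\mu)>0\iff\psi_\ell(\mu)>0,\qquad m_\ell(\mu)<0\ \Longrightarrow\ \psi_\ell(\mu)<0.\tag{4}$$
*Writing $\psi_\ell(A)=\psi_\ell([A])$, we have moreover*
$$A\subset B\Rightarrow\psi_\ell(A)\le\psi_\ell(B),\qquad \psi_\ell(M\mu)=\psi_\ell(\mu)\ \text{ for every law }\mu.\tag{5}$$

**Proof :** By II.3.1, the cones $\mathcal P=\{m_\ell>0\}$ and $\mathcal N=\{m_\ell\le0\}$ are stable under addition. Fix points $P_+,P_-$ on whose bases $\ell$ is respectively positive and negative. By regularity, for any $\mu\ge0$ and all large $s$,
$$\mu+s[P_+]\in\mathcal P,\qquad \mu+s[P_-]\in\mathcal N.$$

For $\mu\in\mathcal P$, the set $\{s\ge0:\mu+s[P_-]\in\mathcal N\}$ is thus a closed half-line not containing $0$. Let $\psi_\ell(\mu)>0$ be its origin. The function $\psi_\ell$ is positively homogeneous on $\mathcal P$. It is superadditive because $\mathcal P$ is stable under addition, and subadditive because $\mathcal N$ is. It therefore extends linearly to $\mathcal P-\mathcal P$, which is the space of all signed measures.

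Let $\mu\in\mathcal N$, and choose $\nu\in\mathcal P$ with $\mu+\nu\in\mathcal P$. Since $\mu+\nu+\psi_\ell(\nu)[P_-]\in\mathcal N$, we have $\psi_\ell(\mu+\nu)\le\psi_\ell(\nu)$, that is, $\psi_\ell(\mu)\le0$. If $m_\ell(\mu)<0$, then $\mu+\varepsilon[P_+]\in\mathcal N$ for small $\varepsilon>0$, so $\psi_\ell(\mu)<0$. This proves (4).

Finally let $\mu,\mu'$ be laws with $M\mu\subset M\mu'$, and choose $\nu\ge0$ with $\mu+\nu\in\mathcal P$. By (1), $\mu+\nu+s[P_-]\in\mathcal P$ implies $\mu'+\nu+s[P_-]\in\mathcal P$. Hence $\psi_\ell(\mu)\le\psi_\ell(\mu')$, which gives both parts of (5). ∎

### II.4. Values of $\psi_\ell$ at the points

**Proposition :** *There are a number $p>0$ and two positive functions $w_+,w_-$ on the points, all independent of $\ell$, such that after multiplying each $\psi_\ell$ by a positive constant,*
$$\psi_\ell(P)=\begin{cases}\ \ w_+(P)\,\ell(x)^p&\text{if }\ell(x)>0,\\ -w_-(P)\,|\ell(x)|^p&\text{if }\ell(x)<0.\end{cases}\tag{6}$$

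**Proof :**

a) Suppose $\ell(x)>0>\ell(y)$. By (4),
$$\frac{\psi_\ell(P)}{|\psi_\ell(Q)|}=\sup\{r\ge0:m_\ell([P]+r[Q])>0\}.$$
By (2), the right side depends only on the restriction of $\ell$ to $[x,y]$, up to a positive factor. So for $x\ne y$ there is a nondecreasing function $R_{PQ}:(0,\infty)\to(0,\infty)$ with
$$\frac{\psi_\ell(P)}{|\psi_\ell(Q)|}=R_{PQ}\Big(\frac{\ell(x)}{|\ell(y)|}\Big).\tag{7}$$

b) Let $x,x',y$ be affinely independent. Choose $Q'$ so that $x'$ lies strictly between $x$ and $y'$. For any $s,\kappa>0$ there is $\ell\in\mathcal L$ with
$$\ell(x)=s,\qquad\ell(x')=\kappa s,\qquad\ell(y)=-1.$$
There is $\kappa_0>0$, depending only on $x,x',y'$, such that $\ell(y')<0$ for $\kappa<\kappa_0$.

For such $\kappa$ we compute $\psi_\ell(P')/\psi_\ell(P)$ from (7) in two ways. Using $Q'$, we find a number $c(\kappa)$ independent of $s$, because $x,x',y'$ are collinear. Using $Q$, we then obtain
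$$R_{P'Q}(\kappa s)=c(\kappa)R_{PQ}(s)\qquad(s>0,\ 0<\kappa<\kappa_0).\tag{8}$$
Given $\tau>0$, take $\kappa$ with $\kappa,\tau\kappa<\kappa_0$. By (8), the quotient $R_{PQ}(\tau s)/R_{PQ}(s)=c(\tau\kappa)/c(\kappa)$ does not depend on $s$. Thus $R_{PQ}/R_{PQ}(1)$ is multiplicative and nondecreasing, and
$$R_{PQ}(s)=C(P,Q)\,s^{p(P,Q)},\qquad C(P,Q)>0,\quad p(P,Q)\ge0.$$

Relation (8) also gives $p(P',Q)=p(P,Q)$. Exchanging the roles of the two signs gives $p(P,Q')=p(P,Q)$ whenever $x,y,y'$ are affinely independent. Any two pairs with distinct bases are joined by a sequence of such changes, through points in general position. So $p(P,Q)$ is a constant $p$.

By II.3.1, for some $r>0$ the base of $M([P]+r[Q])$ has its extremity on the side of $x$ at the midpoint of $[x,y]$. Then $R_{PQ}(s)>r$ if and only if $s>1$. Hence $p>0$.

c) Fix $P,P'$, and consider the quotient $C(P,Q)/C(P',Q)$ for $y\notin[x,x']$. If $[y,y']$ does not meet $[x,x']$, some $\ell\in\mathcal L$ is positive on $[x,x']$ and negative on $[y,y']$. By (7), the quotient is then the same for $Q$ and $Q'$. Since $U\setminus[x,x']$ is open and connected, the quotient does not depend on $Q$.

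Call it $\gamma(P,P')$. Choosing $y$ outside the three segments involved shows that $\gamma(P,P')\gamma(P',P'')=\gamma(P,P'')$. Hence $\gamma(P,P')=w_+(P)/w_+(P')$ for a positive function $w_+$.

The number $w_+(P)/C(P,Q)$ is now unchanged when $P$ is replaced by $P'$ with $y\notin[x,x']$. Passing through a third point if necessary, we see that it depends only on $Q$. Call it $w_-(Q)$. Then (7) reads
$$\frac{\psi_\ell(P)}{w_+(P)\ell(x)^p}=\frac{|\psi_\ell(Q)|}{w_-(Q)|\ell(y)|^p}\qquad\text{whenever }\ell(x)>0>\ell(y).$$
Both sides therefore depend only on $\ell$, and we divide $\psi_\ell$ by their common value. ∎

### II.5. Determination of the exponent and of the weights

**Proposition :** *We have $p=1$. There is an affine function $a$, positive on $U$, such that $w_+(P)=w_-(P)=1/a(x)$ for every point $P$.*

**Proof :** Let $x\ne y$, $0<t<1$ and $A=M_t(Q,P)$. Write
$$\pi(A)=\{y+\xi(x-y):\alpha\le\xi\le\beta\},\qquad 0\le\alpha\le\beta\le1.$$
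For $0<c<1$, choose $\ell_c\in\mathcal L$ with $\ell_c(y+\xi(x-y))=\xi-c$. By (5) and (6),
$$\psi_{\ell_c}(A)=\phi(c):=t\,w_+(P)(1-c)^p-(1-t)\,w_-(Q)\,c^p.$$
By (4), $c<\beta$ if and only if $\phi(c)>0$. So $\beta$ is the unique zero of $\phi$. It lies in $(0,1)$, and $W:=-\phi'(\beta)>0$.

Put $b=y+\beta(x-y)$, and let $B\subset A$ be any point with base $b$. We call a point obtained in this way *terminal*. The inequality $\psi_{\ell_c}(B)\le\psi_{\ell_c}(A)$ reads
$$w_+(B)(\beta-c)^p\le\phi(c)\quad(c<\beta),\qquad w_-(B)(c-\beta)^p\ge-\phi(c)\quad(c>\beta).$$
Let $c\to\beta$. The first inequality forces $p\ge1$ and the second $p\le1$. Thus $p=1$, and
$$w_+(B)\le W\le w_-(B),\qquad W=t\,w_+(P)+(1-t)\,w_-(Q).\tag{9}$$

Solving $\phi(\beta)=0$, and doing the same computation with $-\ell_c$, we find
$$\frac{\beta}{1-\beta}=\frac{t\,w_+(P)}{(1-t)\,w_-(Q)},\qquad\frac{\alpha}{1-\alpha}=\frac{t\,w_-(P)}{(1-t)\,w_+(Q)}.\tag{10}$$
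In particular $\beta$ runs over $(0,1)$ with $t$, so every element of $U$ is the base of a terminal point. Since $\alpha\le\beta$, we also have
$$w_-(P)\,w_-(Q)\le w_+(P)\,w_+(Q)$$
for any two points with distinct bases. Applying this to two terminal points and using (9), we get $w_+(B)=w_-(B)=W$ for every terminal point.

If two choices of $(P,Q,t)$ give the same $b$, they have a common terminal point with base $b$, by I.1. So $W$ depends only on $b$, and we put $a(b)=1/W$. From (9) and (10),
$$a(y+\beta(x-y))=\frac{\beta}{w_+(P)}+\frac{1-\beta}{w_-(Q)}\qquad(0<\beta<1).$$
Every closed segment of $U$ lies in an open segment with extremities in $U$, so $a$ is affine. Letting $\beta$ tend to $1$ and to $0$ gives $w_+(P)=1/a(x)$ and $w_-(Q)=1/a(y)$. ∎

### II.6. Passage from points to sets

**II.6.1. Proposition :** *Let $u$ be an affine function and $h(A)=\max\{u(x)/a(x):x\in\pi(A)\}$. Then $h(M\mu)=\int h\,d\mu$ for every law $\mu$.*

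**Proof :** We may suppose that $u$ is not proportional to $a$. Then $I=(u/a)(U)$ is an open interval, and $u-ca\in\mathcal L$ for $c\in I$. Put
$$G_A(c)=c+\psi_{u-ca}(A)\qquad(c\in I).$$
By (5), it suffices to prove that $G_A$ is identically equal to $h(A)$.

By (6) and II.5, $G_P(c)=h(P)$ for every point $P$ and every $c\ne h(P)$. Apply this to a point $P\subset A$ with $h(P)=h(A)$. With (5) and (4) respectively, we obtain
$$G_A(c)\ge h(A)\quad(c\ne h(A)),\qquad G_A(h(A))\le h(A).\tag{11}$$

Let $c_0=h(A)$ and $c\in I\setminus\{c_0\}$. Choose a point $P$ such that $c$ lies strictly between $h(P)$ and $c_0$. By II.3.1 applied to $u-ca$, there is $t\in(0,1)$ such that $A'=M_t(P,A)$ satisfies $h(A')=c$. By (11) applied to $A'$,
$$G_{A'}(c)\le c\le G_{A'}(c_0).$$
At both $c$ and $c_0$ we have $G_{A'}=(1-t)h(P)+t\,G_A$. Hence $G_A(c)\le G_A(c_0)$, and (11) gives
$$c_0\le G_A(c)\le G_A(c_0)\le c_0.\qquad∎$$

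**II.6.2. Proof of Theorem II.1 :** By II.2 we may suppose $M$ regular. Let
$$T(x)=\frac{(x,1)}{a(x)}\in\mathbb R^{n+1}.$$
This is a homeomorphism of $U$ onto a convex subset of a hyperplane, and it maps segments onto segments. The number $\max_K u/a$ is the support function of $T(K)$ at the vector of coefficients of $u$. So II.6.1 says that
$$T\Big(M\Big(\sum t_i[K_i]\Big)\Big)=\sum t_i\,T(K_i),$$
which is (3). The set $M_{1/2}(\{x\},\{y\})$ determines $a(x)/a(y)$, which gives uniqueness.

Conversely, for any affine $a>0$ on $U$, the operation (3) is the Aumann expectation transported by $T$. It is therefore a strict and regular expectation. ∎

### II.7. Remarks

a) The theorem is false for $n=1$. Any increasing homeomorphism of $\mathbb R$ transports the Aumann expectation of intervals to a strict and regular expectation.

b) Conditions (A) and (B) alone do not suffice, since the convex hull of the union of the $K_i$ of positive weight satisfies them. We do not classify the expectations which are neither strict nor regular.

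c) The use of one linear functional for each level, in II.3.2, is borrowed from the theory of preferences with the betweenness property (Chew [5], Dekel [6]). For rules with values in single points, Billot, Gilboa, Samet and Schmeidler ([3]) showed that a strict betweenness condition forces a weighted average when the range is not contained in a line. In Theorem II.1 the average of two points is allowed to be a segment. That it is a point, and that points determine all other averages, are conclusions.

## III - Expectations of convex functions

**III.1. Theorem :** *Let $M$ be a regular expectation on an admissible class $\mathcal X\subset\mathcal G$, $n\ge2$. Then one of the following holds, where $\mu=\sum t_i[g_i]$ and the minima are taken under the constraint $\sum t_ix_i=x$.*

*a) There is a positive semidefinite quadratic form $k$ on $\mathbb R^n$ such that, for all $\mu$ and $x$,*
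$$M\mu(x)=\min\ \sum t_i\big(g_i(x_i)+k(x_i-x)\big).$$

*b) There are $\lambda>0$ and $b\in\mathbb R^n$ such that, for all $\mu$ and $x$,*
$$M\mu(x)=\min\ \frac1\lambda\log\sum t_i\,e^{\lambda(g_i(x_i)-\langle b,\,x_i-x\rangle)}.$$

*Conversely, each of these formulas defines a regular expectation on $\mathcal G$.*

The continuous infimal convolution is case a) with $k=0$.

The proof occupies III.2 to III.4. Since $U=\mathbb R^n$, the function $a$ is constant, and II.6.1 already gives
$$\operatorname{dom}M\mu=\sum t_i\operatorname{dom}g_i.\tag{12}$$
In particular an average of points is a point.

### III.2. Averages of points

**III.2.1. Lemma :** *The implication (1) is an equivalence.*

**Proof :** We use an iteration like that in Rådström's cancellation law ([12]). Suppose $M(\mu+\sigma)\subset M(\nu+\sigma)$. Replacing copies of $\mu$ by copies of $\nu$ one at a time, (1) gives $M(j\mu+\sigma)\subset M(j\nu+\sigma)$ for all $j\ge1$. Let $j\to\infty$ and use regularity. ∎

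**III.2.2. Proposition :** *There is a convex function $\Gamma:\mathbb R^n\times\mathbb R\to\mathbb R$, strictly increasing in the last variable, such that $\Gamma(M\mu)=\int\Gamma\,d\mu$ for every law $\mu$ carried by points.*

**Proof :** Let $V$ be the space of signed measures $v$ on the points with $\int dv=0$ and $\int x\,dv=0$. Write $v=\mu-\nu$ with $\mu,\nu$ positive and nonzero. By (12), the points $M\mu$ and $M\nu$ have the same base. Declare $v\succeq0$ if $M\mu$ is at least as high as $M\nu$.

By (1) and III.2.1, this does not depend on the decomposition, and it defines a total preorder compatible with the vector operations. By regularity, if $v\succ0$ and $v'\in V$, then $v+\varepsilon v'\succ0$ for small $\varepsilon>0$.

Fix $v_0\succ0$. The function $v\mapsto\sup\{c:v\succeq cv_0\}$ is then finite and linear, and has the sign of $v$. Extend it linearly to all signed measures on the points, and let $\Gamma(P)$ be its value at $[P]$. This function is strictly increasing in $z$. The required identity holds because $[M\mu]-\mu$ is equivalent to $0$.

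If $x\ne y$, then by (2) the point $M_t(P,Q)$ is at least as high as $(1-t)P+tQ$. So $\Gamma$ is convex on nonvertical lines, and in particular continuous in $x$. The range of $\Gamma(x,\cdot)$ is an interval, as we see by averaging points with base $x$. So $\Gamma$ is continuous in $z$. Being also monotone in $z$, it is jointly continuous, and convexity on vertical lines follows by a limit. ∎

The mapping $\Theta(x,z)=(x,\Gamma(x,z))$ is a homeomorphism onto an open set. It transforms the $M$-averages of points into ordinary barycenters, so its image is convex.

### III.3. Reduction to an infimal convolution

For $g\in\mathcal G$, define $\hat g\in\mathcal G$ by $\hat g(x)=\Gamma(x,g(x))$ on $\operatorname{dom}g$, and $\hat g=+\infty$ elsewhere.

**Proposition :** *For every law $\mu=\sum t_i[g_i]$ on $\mathcal X$,*
$$\widehat{M\mu}(x)=\min\Big\{\sum t_i\,\hat g_i(x_i):\sum t_ix_i=x\Big\}.\tag{13}$$

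**Proof :**

a) Let $Q$ be a point, $g\in\mathcal X$ and $0<\varepsilon<1$. Let $P=(x,z)$ with $x\in\operatorname{dom}g$. By III.2.1, we have $M_\varepsilon(Q,P)\subset M_\varepsilon(Q,g)$ if and only if $z\ge g(x)$. The height of $M_\varepsilon(Q,P)$ is continuous and strictly increasing in $z$. Hence
$$\widehat{M_\varepsilon(Q,g)}\big((1-\varepsilon)y+\varepsilon x\big)=(1-\varepsilon)\Gamma(Q)+\varepsilon\,\hat g(x).\tag{14}$$
By (12), this describes $M_\varepsilon(Q,g)$ on its whole domain.

b) Fix $u\in\mathbb R^n$ and put $\Lambda(g)=\min(\hat g-\langle u,\cdot\rangle)$. By conjugacy, it suffices to prove that $\Lambda(M\mu)=\sum t_i\Lambda(g_i)$. Averaging points of the $g_i$ at which the minima are attained gives the inequality $\le$.

For the converse, let $(x_0,z_0)$ be a point where $\Gamma$ is differentiable. Since $\Gamma$ is convex and strictly increasing in $z$, we have $\partial_z\Gamma(x_0,z_0)>0$. So there is an affine function $d$ with $d(x_0)=z_0$ such that $x\mapsto\Gamma(x,d(x))$ has gradient $u$ at $x_0$. Restrict $d$ to a cube centered at $x_0$, so that $d\in\mathcal X$. With $L=\Lambda(d)$, convexity gives
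$$\hat d(x)-\langle u,x\rangle=L+o(|x-x_0|).\tag{15}$$

Fix $\eta>0$. For small $\varepsilon$ there are points $Q_i$ with base $x_0$ such that
$$(1-\varepsilon)\Lambda(Q_i)+\varepsilon\Lambda(g_i)=L+\varepsilon\eta.$$
Let $g_i^\varepsilon=M_\varepsilon(Q_i,g_i)$. Its domain lies within $O(\varepsilon)$ of $x_0$, and $\Lambda(g_i^\varepsilon)=L+\varepsilon\eta$ by (14). By (15), we have $g_i^\varepsilon\subset d$ for all $i$ when $\varepsilon$ is small enough.

Put $Q=M(\sum t_i[Q_i])$. By (A) and (B),
$$M_\varepsilon(Q,M\mu)=M\Big(\sum t_i[g_i^\varepsilon]\Big)\subset d.$$
Applying $\Lambda$ and using (14) and III.2.2, we get
$$(1-\varepsilon)\sum t_i\Lambda(Q_i)+\varepsilon\Lambda(M\mu)\ge L.$$
This says that $\Lambda(M\mu)\ge\sum t_i\Lambda(g_i)-\eta$, and $\eta$ is arbitrary. ∎

### III.4. Determination of $\Gamma$ and proof of Theorem III.1

a) *Invariance under translations.* Let $m(P,Q)$ be the height of $M_{1/2}(P,Q)$. This is a continuous function on $\mathbb R^{n+1}\times\mathbb R^{n+1}$.

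Suppose that $x'-x$ and $y'-y$ are linearly independent. For $0\le s\le1$, let $P_s=(1-s)P+sP'$ and $Q_s=(1-s)Q+sQ'$, with bases $x_s$ and $y_s$. Each element of $\frac12[x,x']+\frac12[y,y']$ has a unique decomposition, so (13) gives
$$m(P_s,Q_s)=M_{1/2}(P\vee P',\,Q\vee Q')\Big(\frac{x_s+y_s}2\Big).\tag{16}$$
The right side is convex in $s$. Since $n\ge2$, these configurations are dense, so $m$ is convex.

Subtract from $m$ the half-sum of the heights of $P$ and $Q$. We obtain a finite convex function which vanishes on the diagonal. It is therefore constant in the directions of the diagonal ([13], Theorem 8.6). In other words,
$$M_{1/2}(P+R,Q+R)=M_{1/2}(P,Q)+R\qquad(R\in\mathbb R^{n+1}).$$

b) *A functional equation.* It follows that $\Gamma(\Theta^{-1}(\cdot)+R)$ preserves midpoints. Being continuous, it is affine. Thus
$$\Gamma(P+R)=\alpha(R)\,\Gamma(P)+l_R(x),\tag{17}$$
where $l_R$ is affine on $\mathbb R^n$. The function
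$$\alpha(R)=\frac{\Gamma(R+e)-\Gamma(R)}{\Gamma(e)-\Gamma(0)}$$
is positive and continuous. It is multiplicative by (17). So $\alpha=\exp\theta$ for a linear form $\theta$.

We may multiply $\Gamma$ by a positive constant and add to it an affine function of $x$, without changing the operation (13).

*Suppose $\theta=0$.* All the increments of the continuous function $\Gamma$ are then affine, so $\Gamma$ is a polynomial of degree at most two. These increments do not depend on $z$, so $z$ does not occur in the quadratic part. After normalization, $\Gamma(x,z)=z+k(x)$ with $k$ a positive semidefinite quadratic form. When $\sum t_ix_i=x$ we have $\sum t_ik(x_i)-k(x)=\sum t_ik(x_i-x)$, so (13) is formula a).

*Suppose $\theta\ne0$.* Choose $R_0=(\xi_0,\zeta_0)$ with $\alpha_0=\alpha(R_0)\ne1$. The mapping $l\mapsto l(\cdot+\xi_0)-\alpha_0l$ is bijective on affine functions. Adding a suitable affine function to $\Gamma$, we may therefore suppose that
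$$\Gamma(\cdot+R_0)=\alpha_0\Gamma.$$
Each $l_R=\Gamma(\cdot+R)-\alpha(R)\Gamma$ satisfies the same equation, and hence vanishes. Thus $\Gamma=\Gamma(0)\exp\theta$. Convexity and strict monotonicity in $z$ give $\Gamma(0)>0$ and $\theta(x,z)=\lambda(z-\langle b,x\rangle)$ with $\lambda>0$. Now (13) is formula b).

c) *The converse.* In a) and b), the expression to be minimized is jointly convex and l.s.c. in $x$ and the $x_i$. Under the constraint, it is finite exactly on a compact set, and bounded there. So $M\mu\in\mathcal G$. The form (13) gives (A) and (B).

If $g=K+\mathbb R_+e$ and $g'=K'+\mathbb R_+e$, then
$$M_t(g,g')=\{M_t(P,Q):P\in K,\ Q\in K'\}+\mathbb R_+e.$$
As $t\to0$, $M_t(P,Q)\to P$ uniformly on $K\times K'$. Hence $M$ is regular. ∎

### III.5. The conjugate statement

Let $\mathcal F$ be the class of functions
$$f(x)=\max\{\langle x,y\rangle-z:(y,z)\in K\},\qquad K\in\mathcal K(\mathbb R^{n+1}).$$
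Conjugacy maps $\mathcal F$, with the pointwise order, isomorphically onto $(\mathcal G,\subset)$. Since $f(x)$ is the support function of $\operatorname{epi}f^*$ at $(x,-1)$, the Hausdorff distance becomes
$$\sup_x\frac{|f(x)-f'(x)|}{\sqrt{1+|x|^2}}.\tag{18}$$
Expectations on $\mathcal F$, and their regularity, are defined with this order and this distance.

**Theorem :** *For $n\ge2$, the regular expectations on $\mathcal F$ are exactly the following, where $\mu=\sum t_i[f_i]$:*

*a) for a positive semidefinite quadratic form $k$ on $\mathbb R^n$,*
$$M\mu(x)=\inf\Big\{\sum t_i\big(f_i(x-v_i)+k^*(v_i)\big):\ \sum t_iv_i=0\Big\};$$

*b) for $\lambda>0$ and $b\in\mathbb R^n$,*
$$M\mu(x)=\inf\Big\{\sum t_iw_i\Big(f_i\Big(b+\frac{x-b}{w_i}\Big)+\frac{\log w_i}{\lambda}\Big):\ w_i>0,\ \sum t_iw_i=1\Big\}.$$

*The mean value functional is case a) with $k=0$.*

**Proof :** We conjugate the formulas of III.1, with $g_i=f_i^*$. For $\bar y=\sum t_iy_i$ we have
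$$\sum t_ik(y_i-\bar y)=\max_{\sum t_iv_i=0}\ \sum t_i\big(\langle v_i,y_i\rangle-k^*(v_i)\big),$$
the maximum being attained at $v_i=\nabla k(y_i-\bar y)$. We also have
$$\frac1\lambda\log\sum t_ie^{\lambda c_i}=\max_{w_i>0,\ \sum t_iw_i=1}\ \sum t_iw_i\Big(c_i-\frac{\log w_i}\lambda\Big).$$
Insert these expressions in the definition of the conjugate. The supremum over $(y_i)$ is taken on the compact convex set $\prod\operatorname{dom}g_i$, and the function is u.s.c. and concave in $(y_i)$. It is convex in $(v_i)\in(\operatorname{dom}k^*)^N$, where $N$ is the number of scenarios, or in $(w_i)$. By the minimax theorem we may exchange the supremum and the infimum. Maximizing separately in each $y_i$ gives the two formulas. ∎

### III.6. Remarks

a) For $k$ a positive multiple of $|\cdot|^2$, family a) is the proximal average of [2], extended to general probability spaces in [4]. Averages built on nonquadratic kernels need not preserve convexity ([14]). We know of no earlier occurrence of family b).

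b) By (12), the recession function of every regular expectation on $\mathcal F$ satisfies $(M\mu)_\infty=\sum t_i(f_i)_\infty$. This formula is established for the mean value functional in [10], Theorem II.2.1. On $\mathcal F$ it is thus a consequence of the axioms.

c) In III.5, regularity cannot be replaced by strictness, nor (18) by pointwise convergence. The operation $\log\sum t_ie^{f_i}$ is a strict expectation on $\mathcal F$ and is pointwise continuous in the weights, but it is not in the list. We do not classify the nonregular expectations of functions.

## IV - Applications

### A - Convex sets

**1 - Random sets with infinitely many values**

**1.1. Theorem :** *Let $\mathcal E$ assign an element of $\mathcal K(\mathbb R^n)$, $n\ge2$, to every bounded measurable mapping $C$ from a probability space into $\mathcal K(\mathbb R^n)$. Suppose that $\mathcal E$ is increasing for pointwise inclusion. Suppose also that, for finitely valued $C$, the set $\mathcal E(C)$ is obtained by applying a fixed strict or regular expectation to the law of $C$. Then $\mathcal E(C)$ is the Aumann expectation*
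$$E(C)=\{E(X):X\text{ a measurable selector of }C\}.$$

**Proof :** Recall that $E(C)$ is compact and convex, and that its support function is the mean of those of the $C(\omega)$ ([10], I.3). Let $\mathbb B$ be the closed unit ball.

For $\varepsilon>0$, let $C_\varepsilon(\omega)$ be the convex hull of the closed cubes, in a grid of cubes of diameter $\varepsilon$, which meet $C(\omega)$. This mapping is measurable and finitely valued, and $C\subset C_\varepsilon\subset C+\varepsilon\mathbb B$. By Theorem II.1,
$$\mathcal E(C)\subset E(C_\varepsilon)\subset E(C)+\varepsilon\mathbb B.$$
Hence $\mathcal E(C)\subset E(C)$. For a selector $X$ of $C$, the nonempty set $\mathcal E(\{X\})$ is therefore $\{E(X)\}$. It is contained in $\mathcal E(C)$, which gives the reverse inclusion. ∎

**2 - Minkowski addition**

**2.1. Theorem :** *Let $\oplus$ be a commutative and associative operation on $\mathcal K(\mathbb R^n)$, $n\ge2$, strictly increasing in each argument. Let $K\mapsto t\odot K$, $t>0$, be increasing mappings of $\mathcal K(\mathbb R^n)$ into itself such that*
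$$1\odot K=K,\qquad s\odot(t\odot K)=(st)\odot K,$$
$$(s+t)\odot K=(s\odot K)\oplus(t\odot K),\qquad t\odot(K\oplus L)=(t\odot K)\oplus(t\odot L).$$
*Then there is $o\in\mathbb R^n$ such that $K\oplus L=K+L-o$ and $t\odot K=o+t(K-o)$.*

**Proof :** Each mapping $t\,\odot$ is an order automorphism. So $M(\sum t_i[K_i])=\bigoplus t_i\odot K_i$ is a strict expectation, and it equals $\sum t_iK_i$ by Theorem II.1.

An order automorphism permutes the singletons and acts on each set through this permutation. Since $t\,\odot$ commutes with $M$, it is induced by an affine bijection. Let $L_t$ be the linear part of this bijection. We have
$$K\oplus L=2\odot\big(\tfrac12K+\tfrac12L\big).$$
The identity $(t\odot\{x\})\oplus((1-t)\odot\{y\})=\{tx+(1-t)y\}$ then gives $L_{2t}=2t\,\mathrm{Id}$ for $0<t<1$. By multiplicativity, $L_t=t\,\mathrm{Id}$ for all $t>0$. The mappings $t\,\odot$ are thus commuting homotheties. They have a common center $o$, and the two formulas follow. ∎

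### B - Stochastic optimization problems

A two-stage linear program with complete recourse and finite second-stage values has a piecewise affine convex cost in each scenario. For such costs, the axioms leave only one way of forming a deterministic objective of the same kind.

**3 - Piecewise affine costs**

**3.1. Theorem :** *On the class of maxima of finitely many affine functions on $\mathbb R^n$, $n\ge2$, the mean value functional is the only expectation which is regular for the distance (18).*

**Proof :** The conjugates of these functions form an admissible subclass of $\mathcal G$, so Theorem III.1 applies. The right side of (16) is now piecewise affine in $s$. In both families the function $m$ is analytic, so $s\mapsto m(P_s,Q_s)$ is affine. By density, $m$ is affine. This excludes family b), and forces $k=0$ in family a). ∎

**4 - Change of the unit of cost**

**4.1. Corollary :** *Let $n\ge2$. Among the regular expectations which commute with the multiplication of functions by $2$, the only one on $\mathcal F$ is the mean value functional, and the only one on $\mathcal G$ is the continuous infimal convolution.*

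**Proof :** On $\mathcal G$, the assumption implies that averages of points commute with $(x,z)\mapsto(x,2z)$. On $\mathcal F$, after conjugacy, they commute with $(x,z)\mapsto(2x,2z)$.

Family b) of III.1 fails both conditions on two points with the same base and different heights. In family a), the average with equal weights of $(x,0)$ and $(-x,0)$ has height $k(x)$. The two conditions give respectively $k=2k$ and $4k=2k$, so $k=0$. ∎
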